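# Robust Sparse Covariance Estimation from Compositional and Basis Data: Minimax Rates under Huber and Adversarial Contamination

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Compositional data are often heavy-tailed and contain outliers. For clean data in high enough dimension, a sparse basis covariance matrix can be estimated at the same rate from compositions as from the latent basis. We show that this fails under contamination, and we determine the minimax rates in spectral norm. Suppose that each row of the $p\times p$ matrix has at most $s$ nonzero entries, where $p$ is large and $4\le s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$. Suppose also that unit projections of the log-basis have bounded fourth central moments, and that $(\log p)/n$ and the contamination fraction $\epsilon$ are small. With $r=s\sqrt{(\log p)/n}$, the rates, capped at one, are $r+\sqrt\epsilon$ for basis data under Huber contamination, $r+\sqrt\epsilon+\min(\sqrt{s\epsilon},\sqrt{p/n})$ for basis data under adversarial contamination, and $r+\sqrt{s\epsilon}$ for compositions under either model. Hence, for suitable fixed $s$ and $\epsilon$, a fixed small error requires $O(\log p)$ observations in the first case, requires order $p$ in the second, and is unattainable in the third. The results extend to $\ell_q$ sparsity. Both gaps disappear for Gaussian scale mixtures with bounded kurtosis. Our estimators use the sparsity and contamination levels and are not computationally efficient.

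## 1. Introduction

Sales shares, household budgets and microbial abundances are recorded or analyzed as proportions of a total. The dependence of scientific interest is usually that among the underlying amounts, called the basis, and normalization distorts it (Aitchison 1982). Recovering the covariance matrix $\Sigma$ of the log-basis therefore requires structure, and sparsity is the usual choice.

Cao, Lin, and Li (2019) thresholded the sample covariance matrix of the centered log-ratios. Under sub-Gaussian tails they obtained the spectral-norm rate $s\{\sqrt{(\log p)/n}+s/p\}^{1-q}$ over the $\ell_q$ class of Bickel and Levina (2008). Li, Srinivasan, Chen, and Xue (2023) gave this rate under four moments, using the entrywise Huber estimator of Avella-Medina et al. (2018). He et al. (2021) took a median-of-means approach. For large $p$ the term $s/p$ is negligible, leaving the minimax rate for an observed basis (Cai and Zhou 2012). Zhang, Wang, and Lin (2023) found the same phenomenon for precision matrices. These results suggest that losing the totals costs nothing in high dimensions.

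In these guarantees every observation comes from the target distribution. Robustness in the sense of Huber (1964) also requires protection against observations that do not. For noncompositional data, Chen, Gao, and Ren (2018) found optimal rates in contaminated Gaussian and elliptical models. Their sparse class confines all correlations to one small set of variables. Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024) treated unstructured covariance matrices under adversarial corruption and directional moment conditions. Ozminkowski, Jiang, and Neykov (2026) studied constrained covariance estimation under corruption, with an $\ell_q$ class among their examples.

Here we determine the spectral-norm minimax rate for three fourth-moment classes, two contamination models, and both compositional and basis data, in the sparse regime specified in Theorem 4. Under the directional fourth-moment condition, two phenomena appear that are, to our knowledge, new. We describe them for matrices with $s$ nonzero entries per row.

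First, normalization amplifies the effect of outliers. Huber contamination costs $\sqrt\epsilon$ when the basis is observed, but $\min(\sqrt{s\epsilon},1)$ when only compositions are observed. Increasing $n$ or $p$ does not remove this loss.

Second, for basis data, Huber and adversarial contamination have exponentially different sample complexities. At suitable fixed sparsity, contamination level and accuracy, $O(\log p)$ observations suffice in Huber's model. Order $p$ are necessary once the outliers may depend on the other observations. This statement concerns ordinary sparse covariance estimation and involves no compositions.

Gaps between contamination models are known for specially constructed distribution classes (Ben-David et al. 2023; Lechner, Bie, and Kamath 2025), and a polynomial gap is known for Gaussian mean testing (Canonne et al. 2023). The general equivalence of Blanc and Valiant (2025) permits a sample-size increase depending on the logarithm of the domain size, which grows with $p$, so it does not conflict with our result.

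Section 2 describes the models and estimators, Section 3 states the theory, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1. The Compositional Framework with Contamination

Let $W\in(0,\infty)^p$ be the basis, and let $Y=\log W$ have law $P$, mean $\mu$ and covariance matrix $\Sigma$. Observing the composition $W/\sum_jW_j$ is equivalent to observing its centered log-ratio vector
$$Z=AY,\qquad A=I-\mathbf 1\mathbf 1^T/p,$$
whose covariance matrix is $\Gamma=A\Sigma A$. For $q\in[0,1)$, with the convention $0^0=0$, we assume that $\Sigma$ lies in
$$\mathcal U(q,s)=\Big\{\Sigma\succeq0:\ \max_i\sum_j|\sigma_{ij}|^q\le s\Big\}.$$

We consider three nested classes of such laws, with the moment bound normalized to one.

- **Coordinatewise moments, $\mathcal P_{\rm co}$.** Here $\max_jE(Y_j-\mu_j)^4\le1$. This is the analogue of the condition of Li et al. (2023).
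- **Directional moments, $\mathcal P_{\rm dir}$.** Here $E\{v^T(Y-\mu)\}^4\le1$ for every unit vector $v$. In particular, $\|\Sigma\|_2\le1$.
- **Gaussian scale mixtures, $\mathcal P_{\rm ell}$.** These are the members of $\mathcal P_{\rm dir}$ with $Y=\mu+u\Sigma^{1/2}\xi$, where $\xi\sim N(0,I)$ is independent of the scalar $u$, $Eu^2=1$, and $Eu^4\le L$ for a fixed $L\ge2$. Li et al. (2023) use this elliptical form in their analysis of cross-validation.

In the **Huber model**, the $n$ observations are iid from $(1-\epsilon)P+\epsilon Q$, with $Q$ arbitrary. In the **adversarial model**, an adversary inspects an iid sample from $P$ and replaces some of its points. The number replaced is stochastically at most ${\rm Bin}(n,\epsilon)$.

The adversarial model contains the Huber model and two other special cases.

- **Insertion.** Each index is an outlier independently with probability $\epsilon$, as in Huber's model, but the outlying values may depend on the other observations.
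- **Deletion.** The sample is iid from a law $P'\le P/(1-\epsilon)$. Thus at most a fraction $\epsilon$ of the population is never sampled.

With *basis data* we see the contaminated vectors. With *compositional data* we see only their images under $A$.

Throughout, write
$$\lambda=\sqrt{\frac{\log p}{n}},\qquad r=s\lambda^{1-q},\qquad b=(s\epsilon^{1-q})^{1/(2-q)}.$$
For $q=0$ we have $b=\sqrt{s\epsilon}$. Constants $c,C,c_0,C_1,\dots$ depend at most on $q$, $L$ and the exponent $\gamma$ in Theorem 4. We write $\langle B,\Theta\rangle={\rm tr}(B^T\Theta)$.

### 2.2. The Proposed Method

An entrywise error bound allows the outliers to do their maximal damage to every entry at once. To do better, we estimate sparse linear combinations of entries, using uniform median-of-means bounds as in Lugosi and Mendelson (2019) and Depersin (2020).

Form the differences $V_i=(Z_{2i}-Z_{2i-1})/\sqrt2$. Divide them into $K$ blocks of size $\lfloor n/(2K)\rfloor$, and let $S_l$ be the average of $V_iV_i^T$ over block $l$. For a $p\times p$ matrix $B$, define
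$$\hat m(B)=\operatorname*{median}_{l\le K}\ \langle B,S_l\rangle. \tag{1}$$

Set $k=1+\lfloor\epsilon n/\log p\rfloor$ and $\rho=\sqrt k\,\lambda$, so that $\max(\epsilon,\lambda^2)\le\rho^2\le\epsilon+\lambda^2$. For a candidate matrix $\Theta$, put $e_\Theta(B)=|\hat m(B)-\langle B,A\Theta A\rangle|$. We use three tests.

- **(T1)** $e_\Theta(e_ie_j^T)\le C_2\rho$ for all $i,j$.
- **(T2)** $e_\Theta(e_iv^T)\le C_2\rho$ for all $i$ and all unit vectors $v$ with at most $k$ nonzero entries.
- **(T3)** $e_\Theta(B)\le C_2\rho\{\|B\|_F+|\langle B,A\Theta A\rangle|\}$ for all $B$ with at most $2k$ nonzero entries.

> **Algorithm 1.**
>
> **Input:** the compositions, the parameters $q,s,\epsilon$, and large constants $C_1,C_2$.
>
> **Step 1.** Compute the block averages with $K=\lceil8C_1k\log p\rceil$.
>
> **Step 2.** Find the largest $j\le3$ for which some $\Theta\in\mathcal U(q,s)$ passes (T1) through (T$j$).
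>
> **Output:** any such matrix, denoted by $\hat\Sigma$. If there is none, output $0$.

The algorithm does not need to know which of the three classes contains $P$.

### 2.3. A Validation Procedure for Basis Data

In Huber's model, one part of the sample can be used to check estimates built from another. Running an estimator on many subsamples and then selecting among the outputs is an idea used by Ben-David et al. (2023). We enumerate groups of observations, which avoids a factor $\log(1/\epsilon)$ in the logarithm of the number of candidates. The selection step is a minimum-distance rule in the style of Yatracos (1985).

Let $T=\lceil12(\epsilon n+\log p)\rceil$. From the first half of the sample, form $T$ groups of size $\lfloor n/(2T)\rfloor$. For every set $I$ of at least $T/2$ groups, let $\hat\Sigma_I$ be the output of Algorithm 1 on those groups, run with $\epsilon=0$.

For each pair $I,J$, choose a unit vector $v$ such that
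$$|v^T(\hat\Sigma_I-\hat\Sigma_J)v|=\|\hat\Sigma_I-\hat\Sigma_J\|_2 .$$
Let $\mathcal V$ be the set of these vectors. On the second half of the sample, compute (1) with $Y$ in place of $Z$ and $K=\lceil3C_1T\rceil$. The estimator $\tilde\Sigma$ is the candidate $\hat\Sigma_I$ that minimizes
$$\max_{v\in\mathcal V}\big|v^T\hat\Sigma_Iv-\hat m(vv^T)\big|. \tag{2}$$

## 3. Theoretical Properties

The upper bounds assume that, for a sufficiently small constant $c_0$,
$$s\ge4,\qquad\lambda\le c_0,\qquad0\le\epsilon\le c_0,\qquad s\lambda^{-q}\le p/30. \tag{3}$$

### 3.1. Convergence Rates

**Theorem 1.** Assume (3), compositional data and adversarial contamination. With probability at least $1-1/p$,
$$\|\hat\Sigma-\Sigma\|_2\le C\begin{cases}s(\lambda+\sqrt\epsilon)^{1-q},&P\in\mathcal P_{\rm co},\\ r+b,&P\in\mathcal P_{\rm dir},\\ r+\sqrt\epsilon,&P\in\mathcal P_{\rm ell}.\end{cases}$$

**Corollary 1.** Under the same conditions, if $P\in\mathcal P_{\rm dir}$, then with probability at least $1-1/p$,
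$$p^{-1}\|\hat\Sigma-\Sigma\|_F^2\le C(s\lambda^{2-q}+\epsilon).$$

For $q=0$, the contamination terms in Theorem 1 are $s\sqrt\epsilon$, $\sqrt{s\epsilon}$ and $\sqrt\epsilon$. An entrywise analysis yields only the first.

### 3.2. Guarantees for Basis Data

**Theorem 2.** Assume (3), $P\in\mathcal P_{\rm dir}$ and basis data.

(a) Under Huber contamination, $\|\tilde\Sigma-\Sigma\|_2\le C(r+\sqrt\epsilon)$ with probability at least $1-3/p$.

(b) Under adversarial contamination, there is an estimator whose spectral-norm error is at most $C(\sqrt{p/n}+\sqrt\epsilon)$ with probability at least $1-1/p$.

### 3.3. Lower Bounds and Minimax Rates

Fix a class, a type of data and a contamination model. Define the minimax error
$$\mathfrak R=\inf\Big\{t:\ \text{some estimator }\check\Sigma\text{ satisfies }\sup\Pr(\|\check\Sigma-\Sigma\|_2>t)\le1/10\Big\}.$$
The supremum is over laws in the class and permitted contaminations.

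**Theorem 3.** Let $s\ge4$, $p\ge5$, $0<\epsilon\le1/4$ and $n\ge1$, and consider the class $\mathcal P_{\rm dir}$.

(a) For compositional data under Huber contamination, $\mathfrak R\ge c\min(b,1)$.

(b) For basis data under adversarial contamination, $\mathfrak R\ge c\min(b,\sqrt{p/n},1)$. This remains true if only insertion, or only deletion, is permitted.

Both parts use one construction. The adjacency matrix of a $d$-regular expander is sparse. It is also the sum of a dense rank-one matrix of norm $d$ and a dense remainder of norm $O(\sqrt d)$. We place the rank-one part in the bulk of the population and the remainder in a subpopulation of mass $\epsilon$. Their dense entries cancel, so the overall covariance matrix is sparse.

Deciding whether the subpopulation is genuine then requires detecting the rank-one part in the bulk. Normalization erases that part when its direction is $\mathbf 1$. With basis data and $n$ small relative to $p$, an adversary can instead find a direction in which a null sample looks spiked by chance, and insert outliers to match.

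Our main result shows that all the preceding bounds are sharp.

**Theorem 4.** Assume (3) and $s\lambda^{-q}\le p^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$. Then
$$c\min(\psi,1)\le\min(\mathfrak R,1)\le C\min(\psi,1),$$
where $\psi$ is given in the following table.

| Class | Basis, Huber | Basis, adversarial | Compositions, either model |
|---|---|---|---|
| $\mathcal P_{\rm co}$ | $s(\lambda+\sqrt\epsilon)^{1-q}$ | $s(\lambda+\sqrt\epsilon)^{1-q}$ | $s(\lambda+\sqrt\epsilon)^{1-q}$ |
| $\mathcal P_{\rm dir}$ | $r+\sqrt\epsilon$ | $r+\sqrt\epsilon+\min(b,\sqrt{p/n})$ | $r+b$ |
| $\mathcal P_{\rm ell}$ | $r+\sqrt\epsilon$ | $r+\sqrt\epsilon$ | $r+\sqrt\epsilon$ |

Robust minimax rates commonly equal the clean rate plus the large-sample bias. The central entry of the table does not have this form. Its clean rate is $r$ and its large-sample bias is $\sqrt\epsilon$, yet for $q=0$ it can exceed their sum by a factor of order $\sqrt s$.

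**Corollary 2.** Consider $\mathcal P_{\rm dir}$ with $q=0$. For every sufficiently small $\delta>0$ there are $\epsilon>0$ and $s$, depending only on $\delta$, with the following properties for all $p\ge30s$. To attain error $\delta$ with probability $9/10$:

1. $C_\delta\log p$ observations suffice, either from clean compositions or from basis data under Huber contamination.
2. Order $p/\delta^2$ observations are necessary and sufficient from basis data under adversarial contamination.
3. No number of observations suffices from compositions under Huber contamination.

## 4. Conclusion

In the sparse regime of Theorem 4, normalization does not change the spectral-norm rate for clean data. Under directional fourth moments and Huber contamination, it raises the contamination term from $\sqrt\epsilon$ to $b$. Recording the totals removes this loss when the outliers are independent of the other observations. Against dependent outliers or selective deletion, the totals improve the rate only when $n$ is at least of order $p$. For Gaussian scale mixtures, neither gap occurs.

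These are information-theoretic results. Both estimators involve exhaustive searches and use $q$, $s$, $\epsilon$ and the moment bounds. We have not determined which rates are attainable in polynomial time, or the rates under more than four moments.

## Appendix: Proofs

### A.1. Two lemmas

Let $V$ denote an uncontaminated pair difference, formed from either $Z$ or $Y$. We use the Chernoff bound $\Pr\{{\rm Bin}(n,\epsilon)\ge x\}\le2^{-x}$, valid for $x\ge6\epsilon n$.

**Lemma 1.** Let $\mathcal B$ be a union of $M$ linear spaces of matrices, each of dimension at most $\ell$. There is an absolute constant $C_1$ such that the following holds under adversarial contamination. If
$$C_1(\ell+\log M+\epsilon n+\log p)\le K\le n/2,$$
then with probability at least $1-1/p$,
$$|\hat m(B)-E(V^TBV)|\le8\sqrt{K/n}\ {\rm sd}(V^TBV)\quad\text{for all }B\in\mathcal B.$$

*Proof.* Each block has at least $n/(4K)$ pairs. By Chebyshev's inequality, a block average $S$ from the clean sample satisfies
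$$\langle B,S\rangle>E(V^TBV)+8\sqrt{K/n}\ {\rm sd}(V^TBV) \tag{4}$$
with probability at most $1/16$.

By Sauer's lemma, the half-spaces $\{S:\langle B,S\rangle>t\}$ with $B\in\mathcal B$ and $t\in\mathbb R$ cut out at most $N=M\{eK/(\ell+1)\}^{\ell+1}$ subsets of any $K$ points. The Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi 1996, Theorem 12.5) bounds by $8Ne^{-Kx^2/32}$ the probability that the empirical frequency of one of these sets deviates from its mean by more than $x$. Take $x=1/16$ and $C_1$ large. Outside an event of probability $1/(2p)$, for every $B$, at most $K/8$ clean block averages satisfy (4).

Outside another event of probability $1/(2p)$, contamination changes at most $K/8$ blocks. So at most $K/4$ observed block averages satisfy (4). Apply this to $B$ and to $-B$. ∎

The second lemma passes from $A\Delta A$ back to a sparse matrix $\Delta$.

**Lemma 2.** Let $\Delta$ be symmetric with $\max_i\sum_j|\Delta_{ij}|^q\le3s$, and let $t>0$ satisfy $st^{-q}\le p/30$. Put $H=A\Delta A$ and $f_i=\{\sum_j(|H_{ij}|-t)_+^2\}^{1/2}$. Then
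$$\|\Delta\|_2\le Cst^{1-q}+C\min\Big\{\|f\|_2,\ \big(s\|f\|_\infty^{2(1-q)}\big)^{1/(2-q)}\Big\},$$
and
$$p^{-1}\|\Delta\|_F^2\le C(st^{2-q}+\|f\|_\infty^2).$$

*Proof.* There is a vector $a$ with $\Delta_{ij}=H_{ij}+a_i+a_j$ for all $i,j$. Let $\bar f=\|f\|_2/\sqrt p$, and define
$$J_i=\{j:\ |\Delta_{ij}|\le t,\ \ |H_{ij}|\le t+4f_i/\sqrt p,\ \ f_j\le4\bar f\}.$$
By Markov's inequality, the complement of $J_i$ has at most $p/10+p/16+p/16<p/2$ elements. For $j\in J_i$ we have $|a_i+a_j|\le2t+4f_i/\sqrt p$.

Choose $j\in J_i$ and $l\in J_i\cap J_j$. The identity $2a_i=(a_i+a_j)+(a_i+a_l)-(a_j+a_l)$ gives
$$|a_i|\le3t+(4f_i+8\bar f)/\sqrt p .$$

Write $|\Delta_{ij}|=N_{ij}+F_{ij}$, where $N_{ij}=\min(|\Delta_{ij}|,7t)$. The last display implies
$$0\le F_{ij}\le(|H_{ij}|-t)_++(4f_i+4f_j+16\bar f)/\sqrt p .$$
Hence row $i$ of $F$ has Euclidean norm at most $5f_i+20\bar f$, and $\|F\|_2\le\|F\|_F\le25\|f\|_2$.

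The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hölder's inequality therefore also gives
$$\|F\|_2\le\max_i\Big(\sum_jF_{ij}^q\Big)^{\frac1{2-q}}\Big(\sum_jF_{ij}^2\Big)^{\frac{1-q}{2-q}}\le\big\{3s(25\|f\|_\infty)^{2(1-q)}\big\}^{\frac1{2-q}}.$$

Finally, $\sum_jN_{ij}\le3s(7t)^{1-q}$ and $\sum_jN_{ij}^2\le3s(7t)^{2-q}$. The first claim follows from $\|\Delta\|_2\le\|N+F\|_2$, and the second from the row bounds. ∎

### A.2. Proof of Theorem 1 and Corollary 1

The matrices with at most $2k$ nonzero entries form a union of at most $p^{4k}$ spaces of dimension at most $2k$. Since $\epsilon n\le k\log p$, the value of $K$ in Algorithm 1 meets the lower requirement of Lemma 1. It is at most $n/2$ when $c_0$ is small. We work on the event of Lemma 1 and note that $\sqrt{K/n}\le C\rho$.

For every vector $v$,
$$E(v^TV)^4\le2E\{v^TA(Y-\mu)\}^4.$$
Minkowski's inequality and Cauchy–Schwarz give $E(V_iV_j)^2\le32$ on $\mathcal P_{\rm co}$. On $\mathcal P_{\rm dir}$ we get $E(V_i\,v^TV)^2\le2$ for unit $v$.

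On $\mathcal P_{\rm ell}$, the vector $V$ is distributed as $\tilde u\,\Gamma^{1/2}\xi$, where $\tilde u^2$ is the average of two independent copies of $u^2$. Since $\|\Gamma\|_2\le1$,
$$E(V^TBV)^2\le L\{2\|B\|_F^2+\langle B,\Gamma\rangle^2\}.$$

Thus, for large $C_2$, the true $\Sigma$ passes (T1) on $\mathcal P_{\rm co}$, (T1)–(T2) on $\mathcal P_{\rm dir}$, and (T1)–(T3) on $\mathcal P_{\rm ell}$. By construction, $\hat\Sigma$ passes the same tests. Put $\Delta=\hat\Sigma-\Sigma$ and $H=A\Delta A$. By (3), Lemma 2 applies with any $t\ge\lambda$.

*Coordinatewise moments.* Test (T1) gives $\max_{ij}|H_{ij}|\le2C_2\rho$. Apply Lemma 2 with $t=2C_2\rho$, for which $f=0$.

*Directional moments.* Take $t=2C_2\lambda$. By (T2), any $k$ or fewer entries in one row of $H$ have Euclidean norm at most $2C_2\rho=t\sqrt k$. So fewer than $k$ entries of that row exceed $t$ in absolute value, and $f_i\le2C_2\rho$.

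If $k=1$, then $f=0$. If $k\ge2$, then $\lambda^2\le\epsilon$ and so $\rho^2\le2\epsilon$. In both cases $\|f\|_\infty\le C\sqrt\epsilon$. Lemma 2 gives the bound $C(r+b)$ and also Corollary 1.

*Scale mixtures.* Take $c_0$ small enough that $8C_2\rho\le1$. Add the inequalities (T3) for $\hat\Sigma$ and $\Sigma$, and absorb the term $C_2\rho|\langle B,H\rangle|$ on the left. For every $B$ with at most $2k$ nonzero entries, this gives
$$|\langle B,H\rangle|\le4C_2\rho\{\|B\|_F+|\langle B,\Gamma\rangle|\}. \tag{5}$$

Let $\mathcal B_k$ be the set of matrices with unit Frobenius norm and at most $k$ nonzero entries. We claim that there is a $\tau$ with $|\tau|\le8C_2\rho$ such that
$$|\langle B,H-\tau\Gamma\rangle|\le8C_2\rho\quad\text{for all }B\in\mathcal B_k. \tag{6}$$

Let $B_0$ maximize $\langle B,\Gamma\rangle$ over $\mathcal B_k$, and let $g$ be the maximum. If $g\le1$, take $\tau=0$. Otherwise take $\tau=\langle B_0,H\rangle/g$, which satisfies $|\tau|\le8C_2\rho$ by (5). For $B\in\mathcal B_k$, set
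$$B'=B-g^{-1}\langle B,\Gamma\rangle B_0 .$$
Then $B'$ has at most $2k$ nonzero entries, $\|B'\|_F\le2$, $\langle B',\Gamma\rangle=0$, and $\langle B',H\rangle=\langle B,H-\tau\Gamma\rangle$. Applying (5) to $B'$ proves (6).

Since $|\tau|\le1$, Lemma 2 applies to $\Delta-\tau\Sigma$. Take $t=8C_2\lambda$. By (6), fewer than $k$ entries of the whole matrix $H-\tau\Gamma$ exceed $t$ in absolute value, and $\|f\|_2\le8C_2\rho$. Therefore
$$\|\Delta\|_2\le|\tau|\,\|\Sigma\|_2+C(r+\rho)\le C(r+\sqrt\epsilon).\qquad∎$$

### A.3. Proof of Theorem 2

(a) Represent the Huber sample using independent outlier indicators. With probability at least $1-2^{-T/2}\ge1-1/p$, there are fewer than $T/2$ outliers. The set $I^*$ of groups without outliers then has at least $T/2$ members and contains at least $n/8$ observations.

Given the indicators, these observations are iid from $P$. Their value of $\lambda$ is larger by a factor of at most $\sqrt8$. After decreasing $c_0$, Theorem 1 with $\epsilon=0$ gives
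$$\|\hat\Sigma_{I^*}-\Sigma\|_2\le Cr$$
with conditional probability at least $1-1/p$.

The set $\mathcal V$ has at most $4^T$ elements and is independent of the second half of the sample. Apply Lemma 1 conditionally on the first half, with $\ell=1$. With probability at least $1-1/p$,
$$\max_{v\in\mathcal V}|\hat m(vv^T)-v^T\Sigma v|\le C\sqrt{T/n}\le C(\lambda+\sqrt\epsilon).$$

So criterion (2) is at most $C(r+\sqrt\epsilon)$ at $I^*$, and hence at the selected candidate. Evaluating both candidates at the vector attached to this pair gives $\|\tilde\Sigma-\hat\Sigma_{I^*}\|_2\le C(r+\sqrt\epsilon)$. The triangle inequality proves (a).

(b) Let $\mathcal V$ be a $1/4$-net of the unit sphere with at most $9^p$ points. Then $\|\Delta\|_2\le2\max_{v\in\mathcal V}|v^T\Delta v|$ for every symmetric $\Delta$. Take $K=\lceil C(p+\epsilon n)\rceil$.

If $K>n/2$, the estimator $0$ already satisfies the claim. Otherwise, minimize $\max_{v\in\mathcal V}|v^T\Theta v-\hat m(vv^T)|$ over symmetric $\Theta$, with $\hat m$ computed from the basis data. By Lemma 1, the criterion at $\Sigma$ is at most $C\sqrt{K/n}$. The same holds at the minimizer, and the net inequality proves (b). ∎

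### A.4. Proof of Theorem 3

Here and in Section A.5, we construct centered laws whose relevant fourth moments are at most $81$. Dividing the random vectors by $3$ gives the required moment bound, preserves membership in $\mathcal U(q,s)$, and changes errors by a constant factor.

**The construction.** We use the following consequence of Cook, Goldstein, and Johnson (2018, Theorem 2.6(a)). There is an absolute constant $\alpha\ge1$ such that, for all $p\ge5$ and all even $d\ge2$, some symmetric matrix $G$ with nonnegative integer entries satisfies
$$G\mathbf 1=d\mathbf 1,\qquad\|G_0\|_2\le\alpha\sqrt d,\qquad\text{where }G_0=G-d\mathbf 1\mathbf 1^T/p .$$

Let $d$ be the largest even integer with $d^{1-q/2}\epsilon^{q/2}\le s/2$. Since $s\ge4$, we have $d\ge2$, and maximality gives $\sqrt{\epsilon d}\ge b/\sqrt8$. Fix
$$0\le\vartheta\le\min(\sqrt{\epsilon d}/\alpha,\,1/4),\qquad\theta=\vartheta/(1-\epsilon)\le1/3 .$$

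For $\eta\in\{-1,1\}^p$, put $D_\eta={\rm diag}(\eta)$ and $v_\eta=\eta/\sqrt p$. Define
$$\Phi_\eta=N(0,\,I+\theta v_\eta v_\eta^T),\qquad Q_\eta=N\Big(0,\ \epsilon^{-1/2}I+\frac{\vartheta}{\epsilon d}D_\eta G_0D_\eta\Big),$$
$$P_\eta=(1-\epsilon)\Phi_\eta+\epsilon Q_\eta .$$

The second term in the covariance matrix of $Q_\eta$ has norm at most $\epsilon^{-1/2}$. That covariance matrix therefore lies between $0$ and $2\epsilon^{-1/2}I$. Consequently, every unit projection of $P_\eta$ has fourth moment at most $3\{(4/3)^2+4\}<81$.

The rank-one terms cancel in the covariance matrix of $P_\eta$, leaving
$$\Sigma_\eta=(1-\epsilon+\sqrt\epsilon)I+\frac\vartheta dD_\eta GD_\eta .$$
We have $G_{ij}^q\le G_{ij}$ and $\vartheta/d\le\sqrt{\epsilon/d}$. Hence
$$\sum_j|(\Sigma_\eta)_{ij}|^q\le2+d(\epsilon/d)^{q/2}\le s,$$
so $\Sigma_\eta\in\mathcal U(q,s)$. Evaluating the quadratic form at $v_\eta$ gives
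$$\|\Sigma_\eta-I\|_2\ge\vartheta+\sqrt\epsilon-\epsilon\ge\vartheta+\sqrt\epsilon/2 . \tag{7}$$
Let $P_0=N(0,I)$.

**Proof of (a).** Take $\eta=\mathbf 1$ and the largest permitted $\vartheta$. Since $Av_{\mathbf 1}=0$, the laws $\Phi_{\mathbf 1}$ and $P_0$ induce the same law of $Z$. Thus compositions from the uncontaminated $P_{\mathbf 1}$ have exactly the law of compositions from $(1-\epsilon)P_0+\epsilon Q_{\mathbf 1}$.

By (7), no estimator can have error below $\vartheta/2$ with probability $9/10$ in both cases. Hence $\mathfrak R\ge c\min(b,1)$.

**Proof of (b).** Take
$$\vartheta=\min\big(\sqrt{\epsilon d}/\alpha,\ 1/4,\ \sqrt{p/n}/4\big),$$
so that $n\theta^2/p\le1/9$. Let $\eta,\eta'$ be independent uniform sign vectors. For $m\le n$, put $\bar\Phi_m=E_\eta\Phi_\eta^{\otimes m}$. The standard second-moment calculation for a spiked covariance matrix (see, for example, Perry et al. 2018) gives
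$$\begin{aligned}1+\chi^2(\bar\Phi_m,P_0^{\otimes m})&=E\{1-\theta^2(v_\eta^Tv_{\eta'})^2\}^{-m/2}\\&\le E\exp\{n\theta^2(v_\eta^Tv_{\eta'})^2\}\\&\le(1-2n\theta^2/p)^{-1/2}\le\sqrt{9/7}.\end{aligned}$$
For the third line, write $e^{x^2}=Ee^{\sqrt2x\zeta}$ with $\zeta\sim N(0,1)$, and use $\cosh y\le e^{y^2/2}$. It follows that
$${\rm TV}(\bar\Phi_m,P_0^{\otimes m})\le1/5\quad\text{for all }m\le n. \tag{8}$$

*Deletion.* Since $\Phi_\eta\le P_\eta/(1-\epsilon)$, the law $\Phi_\eta$ is a permitted contamination of $P_\eta$. By (8), the resulting sample law, averaged over $\eta$, is within total variation $1/5$ of the law of a clean sample from $P_0$.

*Insertion.* Let $O$ contain each index independently with probability $\epsilon$. Consider the following operation. Read the observations outside $O$. Draw $\eta$ from its posterior distribution in the model where $\eta$ is uniform and these observations are iid from $\Phi_\eta$. Then fill the positions in $O$ with independent draws from $Q_\eta$.

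If the observations outside $O$ are iid from $P_0$, this is a permitted insertion. If instead they have law $\bar\Phi_{n-|O|}$, Bayes' rule shows that the completed sample has law $E_\eta P_\eta^{\otimes n}$. Applying the same randomized operation cannot increase total variation. By (8), the contaminated sample from $P_0$ is within $1/5$ of a clean sample from $P_\eta$, averaged over $\eta$.

In either case, suppose that an estimator has error below $\vartheta/2$ with probability at least $9/10$ throughout the model. The event that its output is at distance less than $\vartheta/2$ from $I$ has probability at least $9/10$ when the truth is $P_0$. By (7), it has probability at most $1/10$ when the truth is any $P_\eta$. This contradicts the total variation bound. ∎

### A.5. Proof of Theorem 4

The upper bounds follow from Theorems 1 and 2, because compositions can be computed from basis data and (3) implies $p\ge120$. For the central entry, use whichever of Theorem 1 and Theorem 2(b) gives the smaller bound.

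Theorem 3 supplies the lower bounds involving $b$. It remains to prove three lower bounds for basis data under Huber contamination, and these carry over to every column. A sum of at most three terms is comparable to their maximum, so we may treat the terms separately.

**The term $\sqrt\epsilon$.** Take $\vartheta=0$ in Section A.4. Then $P_\eta$ is a Gaussian scale mixture with
$$Eu^4=\frac{2-\epsilon}{(1-\epsilon+\sqrt\epsilon)^2}\le2,$$
and it is itself a Huber contamination of $P_0$. By (7), $\mathfrak R\ge c\sqrt\epsilon$ on all three classes.

**The term $s\epsilon^{(1-q)/2}$ on $\mathcal P_{\rm co}$.** This term matters only when $\sqrt\epsilon\ge\lambda$. Let $x$ be the indicator vector of $\lfloor s\epsilon^{-q/2}/2\rfloor$ coordinates, a number that is at most $p$ by (3). The law
$$(1-\epsilon)P_0+\epsilon N(0,\,I+\epsilon^{-1/2}xx^T)$$
has coordinate fourth moments at most $15$ and covariance matrix $I+\sqrt\epsilon\,xx^T\in\mathcal U(q,s)$. It is a Huber contamination of $P_0$, and the two covariance matrices differ in norm by at least $s\epsilon^{(1-q)/2}/4$.

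**The term $\min(r,1)$.** We use uncontaminated Gaussian laws and the row-by-row argument of Cai and Zhou (2012). We give the details because we also need the case $n>p$.

Put
$$h=\lfloor\min(s\lambda^{-q},\lambda^{-1})/4\rfloor\ge1,\qquad\nu=\lambda\sqrt{\gamma/2},\qquad m=h\lfloor p/(2h)\rfloor\ge p/4 .$$
Divide the columns of an $m\times m$ array into $h$ groups of equal size. An *assignment* gives each row one column from each group and uses no column more than $2h$ times. Assignments exist, since every column can be used exactly $h$ times.

Draw an assignment uniformly, and independently draw $\omega$ uniformly from $\{0,1\}^m$. Let row $i$ of $\Lambda$ equal $\omega_i\nu$ in its assigned columns and zero elsewhere. Set
$$\Sigma=\begin{pmatrix}I&\Lambda\\\Lambda^T&I\end{pmatrix}\oplus I_{p-2m}.$$
Its off-diagonal absolute row sums are at most $2h\nu\le1/2$. Also $1+2h\nu^q\le s$, so $\Sigma\in\mathcal U(q,s)$.

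Fix $i$, and condition on the assignments and the values $\omega_j$ of all other rows. In each group, at least $m/(2h)$ columns are used fewer than $2h$ times by the other rows. The columns of row $i$ are independent and uniform on these available sets.

Let $\Omega$ be the inverse of the covariance matrix of the coordinates other than $i$. A Neumann series shows that its absolute row and column sums are at most $2$. Let $\beta,\beta'$ be independent copies of the vector of covariances between coordinate $i$ and the others, given $\omega_i=1$. Then $|\beta^T\Omega\beta'|\le2h\nu^2\le1/2$. By Gaussian integration, the divergence of the sample law given $\omega_i=1$ from that given $\omega_i=0$ satisfies
$$1+\chi^2=E(1-\beta^T\Omega\beta')^{-n}\le E\exp(2n|\beta^T\Omega\beta'|).$$

Given $\beta'$, put $w_j=|(\Omega\beta')_j|/\nu$. Then $\max_jw_j\le2$ and $\sum_jw_j\le2h$. By convexity,
$$e^{2n\nu^2w_j}\le1+w_je^{4n\nu^2}/2=1+w_jp^{2\gamma}/2 .$$
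Averaging over the $h$ independent column choices gives
$$1+\chi^2\le\exp(2h^2p^{2\gamma}/m)\le e^{1/2},$$
where we used $h\le p^{1/2-\gamma}/4$. The total variation distance is thus below $1/2$, and every estimator of $\omega_i$ errs with probability at least $1/4$.

Let $x$ be the indicator vector of coordinates $m+1,\dots,2m$, so that $(\Sigma x)_i=\omega_ih\nu$ for $i\le m$. Given any estimator $\check\Sigma$, estimate $\omega_i$ by rounding $(\check\Sigma x)_i/(h\nu)$ to $\{0,1\}$. The number $N$ of errors satisfies $EN\ge m/4$ and $N\le m$, so $\Pr(N\ge m/8)\ge1/7$. On that event,
$$\|\check\Sigma-\Sigma\|_2^2\ge\frac{N(h\nu/2)^2}{m}\ge\frac{h^2\nu^2}{32}.$$
Since $h\nu\ge c\min(r,1)$ and $1/7>1/10$, the proof is complete. ∎

### A.6. Proof of Corollary 2

Take $\epsilon=c\delta^2$ with $c$ small, and $s=\lceil1/\epsilon\rceil$, so that $b\ge1$. Theorems 1 and 2(a) give the first claim with $n=\lceil Cs^2\delta^{-2}\log p\rceil$. Theorems 2(b) and 3(b) give the second. Theorem 3(a) gives the third once $\delta$ is below its constant. ∎
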